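# One History Is Not Enough: A Direct Proof that Averaging over Infosets Breaks Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Artman, Di and Perkins (2026) show that the natural expectation-based extension of adversarial flow networks to incomplete information games cannot satisfy flow matching. They assume flow matching, solve for the probability of each hidden history, and contradict normalization. We give a direct two-sentence proof. Each history emits less flow than the whole information set, so the average history does too. The argument applies to every belief and every information set with at least two histories, and it also gives the direction and the minimum size of the violation.

## 1 Introduction

A generative flow network (GFlowNet) learns to sample in proportion to a reward by enforcing a conservation law, called *flow matching*, on a directed acyclic graph (Bengio et al., 2023). For transitions outside the sampler's control, Jiralerspong et al. (2024) replace conservation by an expectation. This gives the *expected detailed balance* (EDB) constraints and, for complete information games, *adversarial flow networks*.

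Artman et al. (2026) ask whether a second expectation can handle a player's uncertainty about the current history. Their main theorem (Theorem 1, proved in their Appendix E.1) says that the resulting *double expected detailed balance* (DEDB) constraints are incompatible with flow matching. Theirs is the only earlier proof we know.

We share one step with that proof: summing a balance equation over actions, which is the standard passage from detailed balance to flow matching (see Jiralerspong et al., 2024, Section 2.1). We replace all the remaining steps by the familiar fact that an average of numbers below a bound is below that bound. This note contributes the following.

1. We state the theorem with explicit hypotheses and prove it in two sentences, without solving for any probability.
2. We obtain from the same inequality the accompanying claim that flow matching forces an invalid density.
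3. We determine how close the best possible belief comes to flow matching.

## 2 Background & Notation

Consider a finite extensive form game. An *infoset* $I$ of the agent is a set of decision histories that the agent cannot tell apart. They share a nonempty action set $\mathcal A(I)$, and playing $a$ at $h$ leads to the history $(h,a)$. The *policy* $P_{agent}(\cdot\mid I)$ is a probability distribution on $\mathcal A(I)$. The *belief* $P_{env}$ at $I$ is a probability distribution on $I$, not necessarily of full support.

A *flow* $F$ assigns a positive number to each history and each infoset. Define the *outflows*

$$
\mathrm{Out}(h):=\sum_{a\in\mathcal A(I)}F(h,a),
\qquad
\mathrm{Out}(I):=\sum_{h\in I}\mathrm{Out}(h).
$$

*Flow matching* at $I$ is the condition

$$
F(I)=\mathrm{Out}(I). \tag{FM}
$$

Artman et al. write the right-hand side as $\sum_{I'\in \mathrm{Ch}(I)}F(I')$, a sum over the children of $I$, and evaluate it as $\mathrm{Out}(I)$ in their proofs. Appendix A shows that our result also holds when the children are taken to be the next mover's full infosets.

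### 2.1 Review of the Balance Constraints

Only one of the four DEDB constraints is needed. Appendix B lists the others and reviews the earlier proof.

## 3 Methodology

The argument rests on two observations.

1. Flow matching requires $F(I)$ to be the outflow of *all* the histories in $I$.
2. DEDB makes $F(I)$ the expected outflow of *one* of them.

### 3.1 Averaging Flows over Infosets

At an agent infoset $I$, DEDB imposes

$$
F(I)\,P_{agent}(a\mid I)=\mathbb E_{h\sim P_{env}}\big[F(h,a)\big]
\qquad(\forall a\in\mathcal A(I)). \tag{D3}
$$

**Theorem 1** (*DEDB Is Incompatible with Flow Matching; Artman et al., 2026*). If $|I|\ge2$ and (D3) holds at $I$, then $F(I)<\mathrm{Out}(I)$. Hence every solution of DEDB violates (FM) at every agent infoset that is not a singleton. (Proof in Appendix C.1.)

The original statement leaves $|I|\geq 2$ and positivity implicit. Its proof uses both, and the theorem is false if either is omitted (Appendix A). We assume nothing about the number of players, zero-sum payoffs, or recall.

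### 3.2 Consequences for Densities and Training

Artman et al. also express their theorem by saying that flow matching prevents $P_{env}$ from being a probability mass function. The following is a precise form of that claim.

**Corollary 2** (*Flow Matching Forces an Invalid Density*). Let $|I|\ge2$. Let $w$ and $\pi$ be nonnegative weights on $I$ and $\mathcal A(I)$ respectively, neither identically zero. Suppose that (FM) holds and that $F(I)\pi(a)=\sum_{h\in I}w(h)F(h,a)$ for every $a$. Then

$$
\sum_{a\in\mathcal A(I)}\pi(a)<\sum_{h\in I}w(h).
$$

So a normalized policy needs a belief of mass above one, and a normalized belief yields a policy of mass below one. (Proof in Appendix C.2.)

By Theorem 1, a training loss that vanishes only when (D3) and (FM) both hold can never vanish at such an infoset. The next statement measures how much can be gained by learning the belief.

**Corollary 3** (*The Smallest Possible Violation*). Fix the successor flows $F(h,a)$ for $h\in I$. Over all choices of $F(I)$, belief and policy satisfying (D3), the minimum of $\mathrm{Out}(I)-F(I)$ is

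$$
\mathrm{Out}(I)-\max_{h\in I}\mathrm{Out}(h).
$$

(Proof in Appendix C.3.)

## 4 Examples

We illustrate the result on two games studied by Artman et al.

**Weighted Rock-Paper-Scissors.** The stake is 1, or 2 if someone plays Scissors. Player 2 moves without seeing Player 1's choice, and so has one infoset with three histories. All successors are terminal, so their flows equal the rewards $e^{u_2}$, where $u_2$ is Player 2's payoff. We omit the common branch-adjustment factor $1/3$.

| Hidden move $h$ | $u_2$ for Rock, Paper, Scissors | $\mathrm{Out}(h)$, rounded |
|---|---|---|
| Rock | $0,\ 1,\ -2$ | $3.85$ |
| Paper | $-1,\ 0,\ 2$ | $8.76$ |
| Scissors | $2,\ -2,\ 0$ | $8.52$ |

Flow matching requires $F(I)\approx21.13$, while (D3) gives $F(I)\le 8.76$. No belief reaches 42% of the required flow.

**Kuhn Poker.** At every decision, the opponent may hold either of two cards. Each decision infoset therefore has two histories, and under DEDB the acting player's flow violates (FM) at every one of them.

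## 5 Discussion & Conclusion

The original proof is already short, so the saving is modest in absolute terms. What disappears is the analysis of which beliefs could give equality. The strict inequality $\mathrm{Out}(h)<\mathrm{Out}(I)$ holds before any belief is chosen, and averaging preserves it.

The theorem says that DEDB and (FM) cannot hold together. It does not say that DEDB alone is unsatisfiable. The further results of Artman et al. on their repaired constraints are separate statements, which we neither use nor reprove.

## Appendix A. Extended Note on the Hypotheses

**Two histories are necessary.** If $I=\{h\}$, summing (D3) over actions gives $F(I)=\mathrm{Out}(h)=\mathrm{Out}(I)$, so (FM) holds.

**Some positivity is necessary.** Positive flows are the convention of both Jiralerspong et al. and Artman et al. If zero flows were allowed, one history could carry all the outflow and all the belief, and (D3) would then imply (FM). For nonnegative flows, our proof works unchanged as long as two histories have positive outflow.

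**The meaning of "children" does not matter.** One could take $\mathrm{Ch}(I)$ to be the next movers' infosets that contain some successor $(h,a)$, with terminal histories counted as singletons. These infosets may contain other histories as well. In Kuhn poker, for instance, Player 1's opening infoset with the Jack has four successors, which lie in infosets of Player 2 containing eight histories in all.

The successors $(h,a)$ are distinct and each lies in some child. The aggregation constraint (D4) of Appendix B and positivity therefore give

$$
\mathrm{Out}(I)\le\sum_{I'\in\mathrm{Ch}(I)}F(I').
$$

Combined with Theorem 1, this shows that flow matching fails under this reading too.

## Appendix B. Review of the Constraints & the Earlier Proof

Besides (D3), the DEDB constraints for a reward $R$ are

$$
\begin{aligned}
F(z)&=R(z) &&\text{at terminal histories,} &&\text{(D1)}\\
F(I)&=\mathbb E_{I'\sim P_{env}(\cdot\mid I)}[F(I')] &&\text{at environment infosets,} &&\text{(D2)}\\
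F(I)&=\textstyle\sum_{h\in I}F(h) &&\text{at all infosets.} &&\text{(D4)}
\end{aligned}
$$

In (D2), $P_{env}(\cdot\mid I)$ denotes the environment's transition law. Artman et al. repair the system by replacing the expectation in (D3) with a sum over $h\in I$. As they observe, summing the repaired constraint over actions gives (FM).

Their proof of Theorem 1 sums (D3) over actions and then takes five further steps.

1. Assume (FM) and equate the two expressions for $F(I)$.
2. Rearrange to $\sum_{a}\sum_{h}F(h,a)\,[P_{env}(h)-1]=0$.
3. Deduce that $P_{env}(h)=1$ for every $h$. This needs a sign argument, left implicit there, based on $F>0$ and $P_{env}(h)\le1$.
4. Sum over $h$ to obtain total mass $|I|$.
5. Contradict the normalization of $P_{env}$.

The proof in Appendix C.1 uses none of these five steps.

## Appendix C. Technical Appendices

### C.1 Averaging Loses Flow

**Theorem 1** (*restated*). If $|I|\ge2$ and (D3) holds at $I$, then $F(I)<\mathrm{Out}(I)$.

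**Proof.** Every $h\in I$ has $\mathrm{Out}(h)<\mathrm{Out}(I)$, because $I$ contains another history and outflows are positive. Summing (D3) over $a$ therefore gives

$$
F(I)=\mathbb E_{h\sim P_{env}}\big[\mathrm{Out}(h)\big]<\mathrm{Out}(I). \qquad\blacksquare
$$

### C.2 Invalid Densities

**Proof of Corollary 2.** Sum the assumed identity over $a$, then use $\mathrm{Out}(h)<\mathrm{Out}(I)=F(I)$ and $w\not\equiv0$:

$$
F(I)\sum_a\pi(a)=\sum_h w(h)\,\mathrm{Out}(h)<F(I)\sum_h w(h).
$$

Divide by $F(I)>0$. $\blacksquare$

### C.3 The Best Belief

**Proof of Corollary 3.** Let $h^*$ maximize $\mathrm{Out}(h)$ over $I$. Under (D3), we have $F(I)=\mathbb E_{h\sim P_{env}}[\mathrm{Out}(h)]\le\mathrm{Out}(h^*)$. To attain equality, concentrate the belief on $h^*$ and set $F(I)=\mathrm{Out}(h^*)$ and $P_{agent}(a\mid I)=F(h^*,a)/\mathrm{Out}(h^*)$. These choices satisfy (D3). $\blacksquare$
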